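\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\defeq}{\overset{\Delta}{=}}

\title{A Short Stability Proof for Adversarial Diffusion Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the convergence of adversarial training over graphs. Cao, Rizk, Vlaski, and Sayed showed that, for strongly convex losses, the adversarial diffusion strategy with step-size $\mu$ attains a mean-square error of $O(\mu)$ at an exponential rate. We give a short proof by measuring the error of each agent from a slightly shifted copy of the minimizer. After the shift, the theorem follows from one single-agent estimate and Jensen's inequality.
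\end{abstract}

\section{Introduction}

A classifier that performs well on clean data can be misled by small, deliberate changes to its input. Adversarial training \cite{madry} counters this weakness by minimizing the worst-case loss over a ball around each sample. The work \cite{cao} brought this approach to networked agents through diffusion learning \cite{sayed}. Its main theorem, stated there without proof, says that every agent approaches the robust model exponentially fast, up to a mean-square error of $O(\mu)$. Two features make the result nontrivial: the adversarial risks need not have Lipschitz gradients, and the individual risks need not share a minimizer.

Earlier analyses deal with these features by tracking the disagreement among the agents. The proof in the journal version \cite{caojournal}, which builds on \cite{ying}, uses a Jordan decomposition of the combination matrix and a bound on the gradient disagreement to show that the agents cluster around their centroid, and then deduces convergence. The shortest related argument we know is \cite[Proposition~4]{wu}, which treats a consensus recursion with symmetric weights and decaying step-sizes. We share its standard local ingredients, namely, subgradients that average to zero at the minimizer, strong monotonicity, and linear growth. That argument goes on to split the error into its average and disagreement parts, and uses the spectral gap to absorb the cross terms. A different line of work \cite{chen,larsson,versini} shows contraction towards the fixed point of the noiseless recursion and then estimates the bias of that point, but it requires risks with Lipschitz gradients.

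In this work, we cancel the differences among the agents exactly, by solving one linear system before the analysis begins. Each adaptation step then becomes a contraction on its own, up to an $O(\mu^2)$ term, and the combination step only needs to be an average. The proof involves no centroid, disagreement estimate, spectral gap, or gradient noise process. It also dispenses with the bounded-disagreement, self-loop, and unique-maximizer conditions of \cite{cao}, and its step-size range does not depend on the graph.

The shift has precedents. Reference points built from the gradients at the minimizer were used for random reshuffling in \cite{mishchenko}. Our linear system is the Poisson equation of a Markov chain, a classical tool in stochastic approximation \cite{benveniste}. For symmetric weights and smooth risks, its solution appears in \cite{versini} as the leading disagreement term of the fixed point. Handling the combination step by Jensen's inequality and a maximum over agents follows \cite{chen}. Our contribution is the observation that this explicit shift can take the place of the fixed point, even for nonsmooth risks over directed graphs.

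\section{Problem Setting}

We follow the notation of \cite{cao}, with boldface letters for random quantities. Each of $K$ agents receives samples $(\bs x_{k,n},\bs y_{k,n})$, $n\ge1$, of a feature--label pair $(\bs x_k,\bs y_k)$. The samples at time $n$ are independent of all earlier samples and of the initial iterates. The robust model is
\begin{equation}\label{problem}
w^\star=\mathop{\rm argmin}_{w\in\R^M}\ \sum_{k=1}^K\pi_kJ_k(w),
\qquad
J_k(w)\defeq\E\max_{\|\delta\|\le\epsilon}Q_k(w;\bs x_k+\delta,\bs y_k),
\end{equation}
where the risks $J_k$ are finite, the norm is Euclidean, and the weights $\pi_k$ are specified in \eqref{perron} below. Let $\delta_k^\star(w;x,y)$ be any measurable choice of maximizer of $Q_k(w;x+\delta,y)$ over $\|\delta\|\le\epsilon$, and write
\begin{equation}\label{gdef}
g_k(w;x,y)\defeq\nabla_wQ_k(w;x+\delta,y)\big|_{\delta=\delta_k^\star(w;x,y)}
\end{equation}
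for the gradient of the loss at the worst-case sample. Starting from iterates with $\E\|\bs w_{k,0}\|^2<\infty$, the adversarial diffusion strategy of \cite{cao} alternates between adaptation and combination:
\begin{subequations}\label{alg}
\begin{align}
\bs\phi_{k,n}&=\bs w_{k,n-1}-\mu\,g_k(\bs w_{k,n-1};\bs x_{k,n},\bs y_{k,n}),\\
\bs w_{k,n}&=\sum_{\ell=1}^Ka_{\ell k}\,\bs\phi_{\ell,n},
\end{align}
\end{subequations}
where $a_{\ell k}=0$ unless $\ell$ is a neighbor of $k$. The error at agent $k$ is $\widetilde{\bs w}_{k,n}=w^\star-\bs w_{k,n}$.

\section{Convergence Analysis}

We need only the following parts of the assumptions in \cite{cao}.

\begin{assumption}\label{as1}
\textbf{(Strongly-connected graph)} The matrix $A=[a_{\ell k}]$ is nonnegative and irreducible, and $\sum_\ell a_{\ell k}=1$ for every $k$.
\end{assumption}

\begin{assumption}\label{as2}
\textbf{(Strong convexity)} There is $\nu>0$ such that, for all $k,w_1,w_2,x,y$,
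\begin{equation}\label{convex}
Q_k(w_2;x,y)\ge Q_k(w_1;x,y)+(w_2-w_1)^\T\nabla_wQ_k(w_1;x,y)+\frac\nu2\|w_2-w_1\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{as3}
\textbf{(Smooth losses)} There is $L>0$ such that, for all $k,w_1,w_2,x_1,x_2,y$,
\begin{equation}\label{smooth}
\|\nabla_wQ_k(w_2;x_2,y)-\nabla_wQ_k(w_1;x_1,y)\|\le L\|w_2-w_1\|+L\|x_2-x_1\| .
\end{equation}
\end{assumption}

We also spell out two conventions that are implicit in \cite{cao}; Section~\ref{sec:examples} shows that they cost no generality. First, by the Perron--Frobenius theorem \cite[Theorem~8.4.4]{horn}, the null space of $I-A$ is spanned by a single vector $\pi$ with
\begin{equation}\label{perron}
A\pi=\pi,\qquad \pi_k>0,\qquad \textstyle\sum_k\pi_k=1 .
\end{equation}
As in \cite{caojournal}, its entries are the weights in \eqref{problem}. Second, the gradients have finite variance at the minimizer:
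\begin{equation}\label{moment}
\E\|\nabla_wQ_k(w^\star;\bs x_k,\bs y_k)\|^2<\infty .
\end{equation}

Maxima and expectations preserve $\nu$-strong convexity, so each $J_k$ is $\nu$-strongly convex. For finite convex functions on $\R^M$, the subdifferential of a sum is the sum of the subdifferentials \cite[Theorem~23.8]{rockafellar}. The optimality of $w^\star$ therefore provides subgradients $b_k\in\partial J_k(w^\star)$ with $\sum_k\pi_kb_k=0$; in the differentiable case considered in \cite{cao}, these are just $b_k=\nabla J_k(w^\star)$. By strong convexity, for every $w$,
\begin{equation}\label{subgrad}
J_k(w)\ge J_k(w^\star)+(w-w^\star)^\T b_k+\frac\nu2\|w-w^\star\|^2 .
\end{equation}
The vectors $b_k$ push the agents away from $w^\star$. The first lemma constructs offsets that account for this push.

\begin{lemma}\label{lem:offsets}
\textbf{(Offsets)} There exist $z_1,\dots,z_K\in\R^M$, independent of $\mu$, such that
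\begin{equation}\label{poisson}
z_k=\sum_{\ell=1}^Ka_{\ell k}(z_\ell+b_\ell),\qquad k=1,\dots,K .
\end{equation}
\end{lemma}

\begin{proof}
In each of the $M$ coordinates, \eqref{poisson} reads $(I-A^\T)z=A^\T b$ with $z,b\in\R^K$. The range of $I-A^\T$ is the orthogonal complement of the null space of $I-A$, that is, of $\pi$. It contains $A^\T b$ because $\pi^\T A^\T b=\pi^\T b=0$.
\end{proof}

We will measure the error of agent $k$ from $w^\star-\mu z_k$. Fix $0<\mu<\nu/L^2$ and set
\begin{equation}\label{constants}
\alpha\defeq2\mu(\nu-\mu L^2),\qquad
\lambda\defeq\frac1{1+\alpha},\qquad
\sigma^2\defeq2\max_k\E\big(\|\nabla_wQ_k(w^\star;\bs x_k,\bs y_k)-b_k-z_k\|+L\epsilon\big)^2 .
\end{equation}
Then $0<\lambda<1$, while $\sigma^2$ is finite by \eqref{moment} and independent of $\mu$. The second lemma concerns one step by one agent.

\begin{lemma}\label{lem:local}
\textbf{(Local contraction)} Fix an agent $k$ and a vector $w\in\R^M$. Let $\widetilde w=w^\star-w$, $e=\widetilde w-\mu z_k$, and $\bs h=g_k(w;\bs x_k,\bs y_k)-b_k$. Then
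\begin{equation}\label{local}
\E\|e+\mu\bs h\|^2\le\lambda\|e\|^2+\mu^2\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{smooth}, the vector $g_k(w;\bs x_k,\bs y_k)$ lies within $L\|\widetilde w\|+L\epsilon$ of $\nabla_wQ_k(w^\star;\bs x_k,\bs y_k)$. Hence
\begin{equation}\label{growth}
\E\|\bs h-z_k\|^2\le2L^2\|\widetilde w\|^2+\sigma^2 .
\end{equation}
The perturbation $\bs\delta=\delta_k^\star(w;\bs x_k,\bs y_k)$ is feasible at $w^\star$ and optimal at $w$, so \eqref{convex} gives
\[
J_k(w^\star)\ge\E\,Q_k(w^\star;\bs x_k+\bs\delta,\bs y_k)\ge J_k(w)+\widetilde w^\T(\E\bs h+b_k)+\frac\nu2\|\widetilde w\|^2 .
\]
Adding \eqref{subgrad} yields $\widetilde w^\T\E\bs h\le-\nu\|\widetilde w\|^2$. We now expand the square and use this inequality together with \eqref{growth}:
\begin{align*}
\E\|e+\mu\bs h\|^2
&=\|e\|^2+2\mu\,\widetilde w^\T\E\bs h+\mu^2\,\E\|\bs h-z_k\|^2-\mu^2\|z_k\|^2\\
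&\le\|e\|^2-\big(\alpha\|\widetilde w\|^2+\mu^2\|z_k\|^2\big)+\mu^2\sigma^2 .
\end{align*}
By the Cauchy--Schwarz inequality, $\|e\|^2\le(1+1/\alpha)\big(\alpha\|\widetilde w\|^2+\mu^2\|z_k\|^2\big)$. The subtracted term is therefore at least $(1-\lambda)\|e\|^2$.
\end{proof}

We can now prove \cite[Theorem~1]{cao}, with explicit constants.

\begin{theorem}\label{th}
\textbf{(Mean-square-error stability)} Under Assumptions \ref{as1}--\ref{as3} and conventions \eqref{perron}--\eqref{moment}, let $0<\mu<\nu/L^2$. For every agent $k$ and every $n\ge0$, the iterates of \eqref{alg} satisfy
\begin{equation}\label{main}
\E\|\widetilde{\bs w}_{k,n}\|^2\le2\lambda^nV_0+\frac{\mu\sigma^2}{\nu-\mu L^2}+2\mu^2\big(\sigma^2+\|z_k\|^2\big),
\end{equation}
where $V_0=\max_\ell\E\|\widetilde{\bs w}_{\ell,0}-\mu z_\ell\|^2$. In particular,
\[
\limsup_{n\to\infty}\E\|\widetilde{\bs w}_{k,n}\|^2=O(\mu),
\]
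and the transient decays exponentially with ratio $\lambda=1-2\mu\nu+O(\mu^2)$.
\end{theorem}

\begin{proof}
Let $\bs e_{k,n}=\widetilde{\bs w}_{k,n}-\mu z_k$ and $\bs h_{k,n}=g_k(\bs w_{k,n-1};\bs x_{k,n},\bs y_{k,n})-b_k$. Subtracting \eqref{alg} from $w^\star$, and then subtracting $\mu$ times \eqref{poisson}, we obtain
\begin{equation}\label{recursion}
\bs e_{k,n}=\sum_{\ell=1}^Ka_{\ell k}\big(\bs e_{\ell,n-1}+\mu\bs h_{\ell,n}\big).
\end{equation}
The sample of agent $\ell$ at time $n$ is independent of $\bs w_{\ell,n-1}$, so Lemma~\ref{lem:local} applies to each term conditionally on $\bs w_{\ell,n-1}$. With $V_n=\max_k\E\|\bs e_{k,n}\|^2$, Jensen's inequality gives
\[
V_n\le\max_\ell\E\|\bs e_{\ell,n-1}+\mu\bs h_{\ell,n}\|^2\le\lambda V_{n-1}+\mu^2\sigma^2 .
\]
Thus $V_n\le\lambda^nV_0+\mu^2\sigma^2(1+1/\alpha)$, and \eqref{main} follows from $\E\|\widetilde{\bs w}_{k,n}\|^2\le2V_n+2\mu^2\|z_k\|^2$.
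\end{proof}

The connectivity of the graph served only to define $\pi$ and to solve \eqref{poisson}. The graph thus affects the constants in \eqref{main}, but neither the ratio $\lambda$ nor the admissible step-sizes.

\section{Discussion and Examples}\label{sec:examples}

This section examines the scope of Theorem~\ref{th} and is not part of its proof.

We first explain why the two conventions lose nothing. The formulation in \cite{cao} allows any positive weights in \eqref{problem}. Let $w^\circ$ be the minimizer for such a choice, and note that recursion \eqref{alg} does not involve the weights. If $w^\circ=w^\star$, as happens when the agents share one loss and one data distribution, then Theorem~\ref{th} applies as it stands. If $w^\circ\ne w^\star$, then the iterates cannot be within $O(\mu)$ of both points as $\mu\to0$, so the conclusion is false for $w^\circ$.

Condition \eqref{moment} amounts to the finiteness of the gradient noise variance in \cite{cao}. Under the Lipschitz conditions in $x$ and $y$ imposed there, it holds whenever the data have finite second moments. Suppose that it fails at agent $\ell$. By \eqref{smooth}, $g_\ell(w;\bs x_\ell,\bs y_\ell)$ then has an infinite second moment for every $w$. Choose $k$ with $a_{\ell k}>0$. With data independent across agents, as in \cite{cao}, the iterate $\bs w_{k,n}$ is, given the past, a sum of independent terms of which one has an infinite second moment. Hence $\E\|\widetilde{\bs w}_{k,n}\|^2=\infty$ for all $n\ge1$, and the conclusion is again false.

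Next, neither the order $O(\mu)$ nor the first-order term of $\lambda$ can be improved. Take $K=M=1$ and $Q(w;x,y)=\frac12(w-y)^2+x$, with $\bs x=0$ and $\bs y=\pm1$ equally likely. Then $\nu=L=1$, $w^\star=0$, and $\bs w_n=(1-\mu)\bs w_{n-1}+\mu\bs y_n$, so that
\[
\E\,\bs w_n^2=\frac{\mu}{2-\mu}+(1-\mu)^{2n}\Big(\E\,\bs w_0^2-\frac{\mu}{2-\mu}\Big).
\]

Finally, consider the logistic loss simulated in \cite{cao}, with a regularizer added to make it strongly convex:
\[
Q_k(w;x,y)=\ln\big(1+e^{-yx^\T w}\big)+\frac\rho2\|w\|^2,\qquad y\in\{-1,1\},\quad\rho>0 .
\]
For unbounded features, this loss violates Assumption~\ref{as3}. However, the proof used that assumption only to obtain \eqref{growth}. Here $\|g_k(w;x,y)-\rho w\|\le\|x\|+\epsilon$, so \eqref{growth} holds with
\[
L=\rho,\qquad\sigma^2=2\max_k\E\big(\|\rho w^\star-b_k-z_k\|+\|\bs x_k\|+\epsilon\big)^2 .
\]
Since $\nu=\rho$, the bound \eqref{main} holds for every $0<\mu<1/\rho$ and every strongly-connected graph, provided that the features have finite second moments.

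\section{Conclusion}

We gave a short proof of the mean-square-error stability of adversarial diffusion learning under strongly convex losses. Moving the reference point of each agent by $O(\mu)$ removes the local gradients at the minimizer from the error recursion, and what remains is an average of single-agent contractions. The argument recovers the $O(\mu)$ error and the exponential rate of \cite{cao} under fewer assumptions and for all step-sizes $0<\mu<\nu/L^2$.

\end{document}
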